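# Trading Colors for States in Approximate Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The colors of a parity automaton can be reduced at polynomial cost if the new automaton only has to retain short lassos. Synthesis needs a stronger guarantee: the approximation should retain every correct system with at most $n$ states. We determine what this costs. For $0\le c<h\le n$, consider deterministic automata with colors $0,\dots,2c$ that underapproximate the parity condition with colors $0,\dots,2h$ and give this guarantee. We show that the smallest one has $n^{\alpha\pm o(\alpha)\pm O(1)}$ states, where $\alpha$ solves

$$(c+\log n)^{1/\alpha}+(\log n)^{1/\alpha}=(h+2\log n)^{1/\alpha}.$$

For $c=0$ this is the known quasi-polynomial size of separating safety automata, but the range $c>0$ behaves differently. For every fixed $\eta>0$, one can remove $h^{1-\eta}$ pairs of colors with polynomially many states. For $h=n$, halving the number of colors costs $n^{(1+o(1))\log n/\log\log n}$ states. The lower bound also holds for Streett automata with $c$ pairs, and for nondeterminism that is resolved online with knowledge of the system.

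## 1 Introduction

Synthesis algorithms are sensitive to the number of colors of the specification automaton. Specialized methods exist for safety automata and for automata with three colors [2]. In general, colors cannot be removed without changing the language [17, 20].

Dimitrova, Finkbeiner and Torfah [10] proposed to change the language in a controlled way. An *$n$-lasso-precise underapproximation* of a property is a subset of it that keeps all its words of the form $uv^\omega$ with $|uv|\le n$. They show that any number of colors can then be removed at polynomial cost. They emphasize that one need not go all the way to safety, and they suggest using the resulting automata for synthesis.

Lasso precision does not by itself ensure that any implementation survives. The set of short lassos of a property is a lasso-precise approximation, but it is finite, and a system that reacts to its inputs has infinitely many traces. In the spirit of bounded synthesis [11], we therefore ask that every *system* with at most $n$ states that satisfies the property also satisfies the approximation. How many states does it cost to remove colors under this requirement?

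The basic case is the parity condition itself. Let $F(n,h,c)$ be the least size of a deterministic automaton with colors $0,\dots,2c$ that approximates the parity condition with colors $0,\dots,2h$ in this sense. The work on parity games shows that $F(n,h,0)$ is roughly $\binom{h+\log n}{\log n}$ [8, 14]. Applying the same construction to only $h-c$ of the pairs gives roughly $\binom{h-c+\log n}{\log n}$, which is polynomial only for $h-c=O(\log n)$.

We show that this bound is far from optimal, and we find the correct exponent for all $0\le c<h\le n$, up to a factor $1+o(1)$ and an additive constant. It is the number $\alpha$ from the abstract. For $h=n$ and fixed $0<\gamma,\eta<1$ we obtain the following values.

| pairs of colors that remain | $F(n,n,c)$ |
|---|---|
| $c=n^{o(1)}$ | $n^{(1+o(1))\log n}$ |
| $c=\sqrt n$ | $n^{(0.7202\ldots+o(1))\log n}$ |
| $c=\gamma n$ | $n^{(1+o(1))\log n/\log\log n}$ |
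| $c=n-n^{1-o(1)}$ | superpolynomial |
| $c=n-n^{1-\eta}$ | $n^{O(1/\eta)}$ |

The last row shows that polynomially many colors can be removed at polynomial cost. The third shows that removing even one percent of them costs superpolynomially many states. In particular, the polynomial color reduction of [10] has no analogue that retains all small implementations.

Section 2 fixes notation. Section 3 defines the approximation and proves the upper and lower bounds. Section 4 evaluates the exponent and transfers the bounds to other $\omega$-regular properties. Section 5 discusses what remains open.

**Related Work.** For the parity condition and $c=0$, our automata are the *strong separating automata* of Czerwiński et al. [8]. These grew out of the algorithm of Calude et al. [5] and its formulation by Bojańczyk and Czerwiński [3]. The upper bound for $c=0$ comes from the universal trees of Jurdziński and Lazić [14], and the lower bound is from [8]; see also [7]. In this case those results have a smaller error term than ours.

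Lehtinen's register automata [15, 16] are nondeterministic separators with $O(\log n)$ colors and $n^{\log h+O(1)}$ states. Daviaud, Jurdziński and Thejaswini [9] relate them to the Strahler number. Lower bounds for small $c$ follow from [8] by composing with a safety separator. For $c=n^{\Omega(1)}$ this gives nothing superpolynomial, since the second separator alone is quasi-polynomial. We know of no earlier superpolynomial lower bound in that range, and of no earlier polynomial construction that removes more than $O(\log n)$ colors.

Several tools are borrowed. Turning a tree into an automaton goes back to [1, 8] and rests on progress measures [13]. Automata that combine such an order with a parity condition appear in the work of Casares and Ohlmann [6]. Following a large subtree and placing smaller copies on both sides is the idea of [14]. Our decomposition of an automaton combines that of [8] with Wagner's chains of loops [20] and with heavy and light children [18]. One of our two families of hard instances is a Tunstall code [19]. The new ingredients are the two constructions of Section 3.3 and the random choice of levels in Section 3.4.

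## 2 Preliminaries

We write $\log$ for the binary logarithm.

*Properties and Systems.* A *property* is a set $\varphi\subseteq\Sigma^\omega$. A *system* is a finite directed graph with an initial vertex and edges labeled by letters, in which every vertex has an outgoing edge. Its size is its number of vertices, also called states. It *satisfies* $\varphi$ if every infinite path from the initial vertex has its label in $\varphi$. Lassos and Mealy machines are systems. The property $\mathit{Parity}_h\subseteq\{0,\dots,2h\}^\omega$ consists of the words whose largest letter occurring infinitely often is even.

*Automata over Infinite Words.* An automaton has finitely many states, an initial state, and transitions labeled by letters. It is *deterministic* if each state has at most one transition per letter. A *parity automaton of index $c$* has a color in $\{0,\dots,2c\}$ on each transition. An infinite run is accepting if the largest color seen infinitely often is even. Index $0$ means safety. Putting the colors on states, as in [10], multiplies the size by at most $2c+1$ and affects only the constants in our results.

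A *Streett automaton with $c$ pairs* has sets of transitions $(R_j,G_j)$ for $1\le j\le c$. An infinite run is accepting if, for each $j$, it visits $G_j$ infinitely often or $R_j$ finitely often. A parity automaton of index $c$ is a special case: let $R_j$ be the transitions of color $2j-1$, and $G_j$ those of color at least $2j$.

*Forests.* A *forest* is a finite sequence of finite ordered trees whose leaves all have the same depth. Leaves are on *level* $0$, their parents on level $1$, and so on. The nodes on each level are ordered from left to right. For a leaf $v$, let $v_i$ be its ancestor on level $i$. The *size* of a forest is its number of leaves, and the size of a node is the number of leaves below it.

We use the inequality

$$\binom{P+i}{i}\le(1+P/s)^i\,e^{s}\qquad(P,i\in\mathbb N,\ s>0).\tag{1}$$

It follows from $\binom{P+i}{i}\theta^i(1-\theta)^P\le1$ with $\theta=s/(s+P)$.

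## 3 System-precise Approximations of Linear-time Properties

### 3.1 System-precise Approximations

**Definition 1 (System-precise Underapproximation).** A property $\varphi'\subseteq\varphi$ is an *$n$-system-precise underapproximation* of $\varphi$ if every system of size at most $n$ that satisfies $\varphi$ also satisfies $\varphi'$.

Every implementation of $\varphi'$ is then correct for $\varphi$, and no correct implementation with at most $n$ states is lost.

Unrestricted nondeterminism makes color reduction trivial, since $\mathit{Parity}_h$ has a Büchi automaton with $O(h)$ states. Such automata cannot be used in games. We therefore admit only nondeterminism that can be resolved online. Consider the game in which Adam builds a path of a system, and Eve answers each edge with a transition of $\mathcal A$ on the same letter. We say that $\mathcal A$ *follows* the system if Eve has a strategy that always produces an accepting run.

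**Definition 2 (Approximator).** An automaton $\mathcal A$ is an *$n$-approximator* of $\varphi$ if $L(\mathcal A)\subseteq\varphi$ and $\mathcal A$ follows every system of size at most $n$ that satisfies $\varphi$.

A deterministic automaton is an $n$-approximator exactly when its language is an $n$-system-precise underapproximation. Register automata [15, 16] are nondeterministic examples. Thus $F(n,h,c)$ is the least size of a deterministic $n$-approximator of $\mathit{Parity}_h$ of index $c$.

For the rest of Section 3, let $n\ge2$ and $0\le c<h\le n$. Put

$$\ell=\log n,\qquad H=\frac{h+2\ell}{\ell},\qquad q=\frac{c+\ell}{h+2\ell}.$$

Note that $1/H\le q$ and $H\le n^2$. The function $a\mapsto q^{1/a}+H^{-1/a}$ increases from $0$ to $2$ and is below $1$ at $a=1$. So there is a unique $\alpha=\alpha(n,h,c)>1$ with

$$q^{1/\alpha}+H^{-1/\alpha}=1.$$

This is the equation of the abstract. Writing $x=H^{-1/\alpha}$, we have

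$$H=x^{-\alpha},\qquad q=(1-x)^\alpha,\qquad x\le\tfrac12.\tag{2}$$

### 3.2 Automata from Templates

A *template* is a forest in which some nodes are *starred*. Its *rank* is the largest number of starred nodes on a branch. An *embedding* of a forest in a template is a map $f$ on nodes that preserves levels and parents and has the following property: if $u<v$ are on the same level, then either $f(u)<f(v)$, or $f(u)=f(v)$ and this node is starred. A template with top level $h-1$ is *$n$-universal* if every forest with that top level and size at most $n$ embeds in it.

Without stars, this is the usual notion of a universal tree. A starred node can host many nodes, at the price of one pair of colors.

**Lemma 1.** *If there is an $n$-universal template of size $N$ and rank at most $c$, then $F(n,h,c)\le N$.*

*Idea & Construction.* The automaton moves from left to right through the leaves. Add an unstarred root on level $h$. Let $\rho(u)$ be $c$ minus the number of starred nodes on the path from the root to $u$, including $u$. The states are the leaves, and the leftmost one is initial. From a leaf $z$ the transitions are as follows.

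- On letter $2i$, go to the leftmost leaf below $z_i$, with color $2\rho(z_i)$.
- On letter $2i+1$ with $z_i$ starred, go to the leftmost leaf below $z_i$, with color $2\rho(z_i)+1$.
- On letter $2i+1$ with $z_i$ unstarred, go to the leftmost leaf below the next node on level $i$, with color $0$. If there is no next node, there is no transition.

All colors lie in $\{0,\dots,2c\}$.

*An infinite run is accepting if and only if its word is in $\mathit{Parity}_h$.* Let the largest letter read infinitely often be $2i$ or $2i+1$. Letters up to $2i+1$ never move $z_i$ to the left, so $z_i$ is eventually a fixed node $u$. From then on, letters below $2i$ give colors at most $2\rho(u)$, and the letter $2i$ gives $2\rho(u)$. If $2i+1$ occurs infinitely often, then $u$ is starred and this letter gives $2\rho(u)+1$. The claim follows.

*The run on a trace of a small correct system is infinite.* Take a system of size at most $n$ that satisfies $\mathit{Parity}_h$, and discard its unreachable vertices. For $i<h$, let $m_i(v)$ be the largest number of letters $2i+1$ on a path that ends in $v$ and has no larger letter. This number is finite, because no cycle has an odd largest letter. Edges with letters up to $2i+1$ do not decrease $m_i$, and edges with letter $2i+1$ increase it.

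The nonempty prefixes of the tuples $(m_{h-1}(v),\dots,m_0(v))$, ordered lexicographically, form a forest of size at most $n$. Embed it in the template, and let $\pi(v)$ be the image of the tuple of $v$. For an edge from $v$ to $v'$ with letter $2i$ or $2i+1$, we have $\pi(v)_i\le\pi(v')_i$. For the letter $2i+1$, equality is possible only at a starred node.

The invariant $z\le\pi(v)$ holds initially. It gives $z_i\le\pi(v)_i\le\pi(v')_i$, so the first two kinds of transition preserve it. For the third kind, $z_i$ is unstarred, and hence $z_i<\pi(v')_i$. The next node therefore exists and is at most $\pi(v')_i$. ∎

We will also use the following fact.

**(Cutting)** Let $D\ge2$ be an integer. A forest of size at most $Dm$, all of whose trees have size at most $m$, can be cut into at most $2D-1$ consecutive forests of size at most $m$.

Indeed, if we cut greedily, then any two adjacent parts have total size more than $m$.

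### 3.3 System-precise Approximations with Fewer Colors

**Theorem 1 (Upper bound).** *For every $\varepsilon>0$ there is a constant $K$ such that, for all $n\ge2$ and $0\le c<h\le n$,*

$$F(n,h,c)\le n^{(1+\varepsilon)\alpha+K}.$$

We give two templates. The first is used when a constant fraction of the colors has to go, and the second when almost all of them may stay.

**Lemma 2.** *Let $0<y\le\frac12$ and $a>0$ satisfy $q\ge(1-y)^a$ and $H\le y^{-a}$. Then there is an $n$-universal template of rank at most $c$ and size at most $n^{a+7/y}$.*

*Idea & Construction.* In a forest of size at most $m$, the nodes of size more than $(1-y)m$ form a path. The template follows this path through unstarred nodes. It records only a block of levels in which the path ends, and it crosses that block with starred nodes. This lowers $m$ by a factor $1-y$ at a price of about $1/q$. Leaving the path sideways lowers $m$ by a factor $y$ at a price of about $H$. The equation for $\alpha$ balances these two prices.

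Let $I=(\ln n)/y$ and $b=1+\lfloor c/I\rfloor$. Call the multiples of $b$ *checkpoints*, and let $g^-$ be the largest checkpoint that is at most $g$. We define templates $U(m,g)$, $V(m,g)$ and $W(m,g)$ with top level $g$, for real $m>0$. They are empty if $m<1$. Otherwise, with juxtaposition denoting concatenation:

- $U(m,g)=W(m,g)\,V(m,g)$.
- $W(m,g)$ consists of three copies of $U((1-y)m,g^-)$ below one chain of starred nodes on the levels $g,\dots,g^-+1$. There is no chain if $g=g^-$, and $W(m,g)$ is empty if $(1-y)m<1$.
- $V(m,g)=U(ym,g)\,Y\,U(ym,g)$, where $Y$ is a tree with an unstarred root on level $g$. If $g=0$, this root is a leaf. Otherwise its children form $U(m,g-1)$ if $g$ is a checkpoint, and $V(m,g-1)$ if not.

The template is $U(n,h-1)$.

*Universality.* Let $t$ be a nonempty forest with top level $g$ and size at most $m$. Call a node *large* if its size exceeds $(1-y)m$. We show, by induction along the definition, that $t$ embeds in $V(m,g)$ if it has a large node on level $g^-$, and in $W(m,g)$ otherwise.

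Suppose there is no such node. Since $m\le2(1-y)m$, the subtrees rooted on level $g^-$ can be cut into at most three forests of size at most $(1-y)m$. These embed in the three copies, and all higher nodes go to the chain.

Now suppose there is such a node. Then it lies in the tree of a large root $u$. The other trees have total size less than $ym$, so those to the left and to the right of $u$ embed in the two copies of $U(ym,g)$. Send $u$ to the root of $Y$. Its children embed by induction, because $(g-1)^-=g^-$ when $g$ is not a checkpoint.

*Rank.* Say that a branch takes a *slow step* when it enters a copy of $U((1-y)m,g^-)$, and a *fast step* when it enters a copy of $U(ym,g)$. If it takes $i$ slow and $j$ fast steps, then

$$(1-y)^i\,y^j\ge1/n,$$

and so $i+j\le I$. Stars occur only in the chains of slow steps. The rank is therefore at most $I(b-1)\le c$.

*Size.* There are five kinds of step, one for each copy. Between two steps, a branch passes at most one $V$ for each level and at most one $U$ for each value of $g^-$. Levels never increase along a branch. Hence a branch is determined by three things: the sequence of kinds of its steps, the multiset of checkpoints at which its slow steps land, and the multiset of levels of its fast steps.

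We have $I\ge\ell\ge1$, so there are at most $5^{I+1}\le25^I$ sequences of kinds. Let $P=\lfloor h/b\rfloor$. There are at most $P+1$ checkpoints. Since $2bI\ge c+\ell$, we have $1+P/(2I)\le1+h/(c+\ell)\le2/q$. By (1), with $s=2I$ and with $s=\ell$,

$$\binom{P+i}{i}\le(2/q)^ie^{2I},\qquad\binom{h+j}{j}\le H^je^{I}.$$

Moreover $q^{-i}H^j\le((1-y)^iy^j)^{-a}\le n^a$. The size is thus at most $(50e^3)^In^a\le e^{7I}n^a=n^{a+7/y}$. ∎

**Lemma 3.** *Let $D$ and $E$ be integers with*

$$2\le D\le n,\qquad1\le E\le D,\qquad h\ge4D\ell,\qquad h-c\le\frac{hE}{8D}.$$

*Then there is an $n$-universal template of rank at most $c$ and size at most $n^{\log H/\log D+6E+6}$.*

*Idea & Construction.* In a forest of size at most $m$, the nodes of size more than $m/D$ branch fewer than $D$ times. So many blocks of levels are free of such branching. The template guesses a few of these blocks and leaves only them unstarred. It records an exact level only when $m$ drops by a factor $D$.

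Let $k=\lfloor\ell/\log D\rfloor$ and $b=\lfloor h/(4kD)\rfloor$. Then $1\le k\le\ell$, $b\ge1$ and $b\ge h/(8kD)$. Divide the top $4kDb$ levels into $2k$ consecutive *windows*. Divide each window into $2D$ *blocks* of $b$ consecutive levels.

Each node of the template has a *budget* $m\ge1$ and a *plan* $\Gamma$, which is a set of blocks. Let $X(m,\Gamma,g)$ be the following sequence of nodes on level $g$.

- If $g$ lies in no block of $\Gamma$, it is a single starred node with budget $m$ and plan $\Gamma$.
- Otherwise it is $O^{2D}(M\,O^{2D})^p$, where $p=D$ if $g$ is the top level of its block and $p=1$ if not. A *main node* $M$ is unstarred and has budget $m$ and plan $\Gamma$. A *side node* $O$ is starred and has budget $m/D$ and the empty plan. Side nodes are omitted if $m<D$.

A node on level $g+1$ with budget $m$ and plan $\Gamma$ has the children $X(m,\Gamma,g)$, unless $g$ is the top level of a window. In that case its children are the concatenation of the sequences $X(m,\Gamma',g)$, over all sets $\Gamma'$ of $E$ blocks of that window. The roots are formed by the latter rule, with $m=n$ and $g=h-1$.

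*Universality.* We embed a forest from the top down. The nodes sent to any one template node will be consecutive, with total size at most its budget. For a budget $m$, call a node *large* if its size exceeds $m/D$, and a *fork* if it has two large children.

At the top of a window we have to place a forest of size at most $m$. It contains fewer than $D$ disjoint large subtrees, and hence fewer than $D$ forks. So we can choose a plan $\Gamma'$ whose blocks contain no fork.

On a level outside the current plan, all nodes to be placed go to the single starred node. On the top level of a planned block there are fewer than $D$ large nodes to place. On each of its other levels there is at most one, since their parent is a single node that is not a fork. Each large node gets its own main node. Each run of remaining nodes is cut into at most $2D-1$ forests of size at most $m/D$, and these go to the side nodes. If $m<D$, all nodes are large and no side nodes are needed.

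*Rank.* A branch contains at most $k$ side nodes, so at least $k$ windows contain none. In each of these windows the branch has $Eb$ unstarred nodes. In total it has at least $kEb\ge hE/(8D)\ge h-c$ unstarred nodes.

*Size.* In each window, a branch chooses one of at most $(2D)^E$ plans. At most $E$ times per window it chooses one of $D$ main nodes. It also chooses at most $k$ levels for its side nodes, and on each of them one of at most $2D(D+1)\le D^4$ side nodes. By (1) and $D^k\le n$, the size is at most

$$(2D^2)^{2kE}D^{4k}\binom{h+k}{k}\le n^{6E}\,n^4\,H^ke^\ell\le n^{6E+6+\log H/\log D}.\qquad∎$$

*Proof of Theorem 1.* We may assume $\varepsilon\le1$. Let $\delta=\varepsilon/49$, and let $a_0$ be sufficiently large in terms of $\delta$. Put $a=\max(\alpha,a_0)$ and $\xi=\min(H^{-1/a},\frac12)$. Then

$$H\le\xi^{-a},\qquad q\ge(1-\xi)^a.$$

The second inequality follows from $a\ge\alpha$ if $\xi=H^{-1/a}$, and from $q\ge1/H$ otherwise.

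*Case 1: $\xi\ge1/(8a)$.* Let $y=\max(\xi,1/(\delta a))$. For large $a_0$ we have $y\le\frac12$ and $\log(1/\xi)\le(1+\delta)\log(1/y)$. So Lemma 2 applies with $(1+\delta)a$ in place of $a$. It gives an exponent of at most $(1+8\delta)a$.

*Case 2: $\xi<1/(8a)$.* Now $H=\xi^{-a}$. With $r=h-c$,

$$\frac{r+\ell}{h+2\ell}=1-q\le a\xi<\frac18.$$

Hence $r/h<1/8$, and therefore $r/h\le1-q\le a\xi$. Put $D=\lfloor\delta/\xi\rfloor$ and $E=\lceil8Dr/h\rceil$. For large $a_0$:

- $2\le D\le H^{1/a}\le n$, and $\log(1/\xi)\le(1+\delta)\log D$;
- $h/\ell=\xi^{-a}-2\ge4D$;
- $1\le E\le D$, and $E\le8\delta a+1$.

Lemma 3 gives an exponent of at most $(1+49\delta)a+12$.

In both cases Lemma 1 and $a\le\alpha+a_0$ finish the proof. ∎

### 3.4 A Matching Lower Bound

**Theorem 2 (Lower bound).** *For every $\varepsilon>0$ there is a constant $K$ such that the following holds for all $n\ge2$ and $0\le c<h\le n$. Every Streett automaton with $c$ pairs that is an $n$-approximator of $\mathit{Parity}_h$, deterministic or not, has at least $n^{(1-\varepsilon)\alpha-K}$ states. In particular, $F(n,h,c)\ge n^{(1-\varepsilon)\alpha-K}$.*

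The idea is that each state can cope with branching on only a few levels. A system that branches on random levels is then unlikely to suit any state.

By a *code* we mean the set of leaves, read as binary words, of a finite binary tree in which every inner node has two children.

**Lemma 4.** *Let $\mathcal A$ be an $n$-approximator of $\mathit{Parity}_h$ with $c$ Streett pairs and $N$ states. There are a set $Z$ with $|Z|\le N$ and, for $z\in Z$, sets $\Lambda(z)\subseteq\Omega(z)\subseteq\{0,\dots,h-1\}$ with*

$$|\Lambda(z)|\le\log N,\qquad|\Omega(z)|\le c+\log N,$$

*and with the following property. Let $h>s_1>\dots>s_m\ge0$ be levels, and let $B$ be a code with at most $n$ words, each of length at most $m$. Then there are $z\in Z$ and $w\in B$ such that $s_\nu\in\Omega(z)$ for all $\nu\le|w|$, and $s_\nu\in\Lambda(z)$ whenever $w_\nu=1$.*

*Proof.* Discard the unreachable states. A *loop* is a nonempty strongly connected set of transitions. It is *accepting* if it meets $G_j$ whenever it meets $R_j$. The largest letter of an accepting loop is even, because $L(\mathcal A)\subseteq\mathit{Parity}_h$. The union of two accepting loops that share a state is again an accepting loop.

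*Components.* An *$i$-component* is a maximal accepting loop among those with letters at most $2i$. Distinct $i$-components share no state, and every accepting loop with letters at most $2i$ lies in exactly one of them. In particular, for $i<h$, an $i$-component $X$ lies in a unique $(i+1)$-component $X^+$.

- Call $X$ *light* if it has at most half as many states as $X^+$.
- Call $X$ *free* if some loop $Y$ with $X\subseteq Y\subseteq X^+$ has largest letter $2i+1$.

Let $Z$ be the set of $0$-components, and let $z_i$ be the $i$-component containing $z\in Z$. Let $\Lambda(z)$ be the set of $i<h$ for which $z_i$ is light. Let $\Omega(z)$ be the set of $i<h$ for which $z_i$ is light or free. Clearly $|Z|\le N$ and $|\Lambda(z)|\le\log N$.

If $z_i$ is free, its witness $Y$ is not accepting. So for some $j$ it meets $R_j$ but not $G_j$. The accepting loop $z_{i+1}$ contains $Y$ and therefore meets $G_j$. The witnesses for higher levels contain $z_{i+1}$, so they do not violate the pair $j$. Hence at most $c$ of the $z_i$ are free.

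*The system.* Build a tree with root on level $h$, whose nodes are labeled by prefixes of words in $B$. The root has the empty label. A node on level $i+1$ with label $w$ has two children, labeled $w0$ and $w1$ from left to right, if $w\notin B$ and $i=s_{|w|+1}$. Otherwise it has one child, labeled $w$. The leaves correspond to the words of $B$.

Let $\mathcal G$ be the system on these leaves, with any initial vertex, that has an edge from $v$ to $v'$

- with letter $2i$ whenever $v_i=v'_i$;
- with letter $2i+1$ whenever $v_{i+1}=v'_{i+1}$ and $v_i<v'_i$.

Letters up to $2i$ fix $v_i$, and the letter $2i+1$ moves it to the right. So $\mathcal G$ satisfies $\mathit{Parity}_h$, and $\mathcal A$ follows $\mathcal G$.

The winner of a finite game with an $\omega$-regular winning condition has a finite-memory winning strategy [4]. Fix one for Eve. Let $\widehat{\mathcal G}$ be the finite graph of reachable triples consisting of a vertex of $\mathcal G$, a state of $\mathcal A$ and a memory state. At each triple, every outgoing edge of its vertex has a lift, which carries a transition of $\mathcal A$. Every strongly connected set of edges of $\widehat{\mathcal G}$ carries an accepting loop, since Adam can traverse it forever.

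*Traps.* For a node $u$ on level $i$, restrict $\widehat{\mathcal G}$ to the triples over leaves below $u$ and to the edges with letters at most $2i$. A *trap for $u$* is a bottom strongly connected component of this restriction. From every triple of the restriction one can reach a trap within it.

Any two leaves below $u$, equal or not, are joined by an edge with letter $2i$. So a trap for $u$ has edges, and it contains a triple over each leaf below $u$. The loop it carries lies in a unique $i$-component, which we call its component.

*The walk.* We descend from the root, keeping a trap for the current node. Suppose we are at $u$ on level $i+1$, with a trap $C$ whose component is $X^+$. From $C$ we can reach a trap for the first child of $u$. This trap is contained in $C$, so its component $X_0$ lies in $X^+$. If $u$ has only one child, we descend to it.

If $u$ has two children, continue from this trap by a lifted edge with letter $2i+1$. Then use letters at most $2i$ to reach a trap for the second child. All of this takes place inside $C$. Let $X_1\subseteq X^+$ be the component of the second trap.

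If $X_1$ is light, we descend to the second child. Otherwise we descend to the first, and then $X_0$ is light or free:

- If $X_0\ne X_1$, they share no state. Since $X_1$ is not light, $X_0$ is.
- If $X_0=X_1$, the transitions on the connecting path extend $X_0$ to a loop inside $X^+$ with largest letter $2i+1$. So $X_0$ is free.

The walk ends at a leaf labeled by some $w\in B$, with a $0$-component $z$. The components visited are the $z_i$, so $z$ and $w$ are as required. ∎

*Proof of Theorem 2.* Let $\delta=\min(\varepsilon/2,1/4)$. By choosing $K$ large, we may assume that $\alpha$ is sufficiently large in terms of $\delta$. We may also assume that the automaton has $N\le n^\alpha$ states.

Let $x$ be as in (2). Then $h=\ell(H-2)\ge\ell x^{-\alpha}/2$, and $c+\ell\le qh+2\ell$. So the sets of Lemma 4 satisfy

$$\frac{|\Lambda(z)|}{h}\le p_1:=2\alpha x^\alpha,\qquad\frac{|\Omega(z)|}{h}\le p_0:=(1-x)^\alpha+4\alpha x^\alpha.$$

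Put $m=\lceil\ell/x\rceil$, so that $m\le2\ell/x\le h$. Draw distinct levels $\sigma_1,\dots,\sigma_m$ uniformly at random. We apply Lemma 4 to these levels, sorted in decreasing order.

Fix $z$ and disjoint index sets $J_0$ and $J_1$ of sizes $i$ and $j$. Then

$$\Pr\big[\sigma_\nu\in\Omega(z)\text{ for all }\nu\in J_0,\ \ \sigma_\nu\in\Lambda(z)\text{ for all }\nu\in J_1\big]\le p_0^{\,i}\,p_1^{\,j}.\tag{3}$$

To see this, reveal the indices in $J_1$ first. Every earlier success then removes an element of the current target set, which can only lower the chance of the next success.

*Case 1: $x\ge\alpha^{-1/2}$.* Give a word with $i$ zeros and $j$ ones the weight $(1-x)^ix^j$. Let $\theta=1/(xn)$. We have $\theta\le1$, since $1/x=H^{1/\alpha}\le n$. Let $B$ consist of the words of weight less than $\theta$ whose proper prefixes all have weight at least $\theta$.

This is a code. Its words have weight at least $x\theta=1/n$, and their weights sum to $1$, so $|B|\le n$. Their proper prefixes have length at most $(\ln n)/x<m$, so the words have length at most $m$.

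By Lemma 4, for every outcome the event in (3) occurs for some $z$, $J_0$ and $J_1$ with $(1-x)^ix^j<\theta$. We have $p_1\le5\alpha x^\alpha$ and $p_0\le5\alpha(1-x)^\alpha$. So each such event has probability at most $(5\alpha)^m\theta^\alpha$. There are at most $3^m$ pairs $(J_0,J_1)$, and the union bound gives

$$1\le N\,(15\alpha)^m\,(xn)^{-\alpha}.$$

Now $x^\alpha=1/H\ge n^{-2}$ and $m\le2\ell\sqrt\alpha$. Hence

$$\log_nN\ge\alpha-2-2\sqrt\alpha\,\log(15\alpha)\ge(1-\varepsilon)\alpha.$$

*Case 2: $x<\alpha^{-1/2}$.* Now $x$ is as small as we like. Let $\lambda=\log(1/x)$ and $k=\lfloor(1-\delta)\ell/\lambda\rfloor$. Since $\ell/\lambda=\alpha\ell/\log H\ge\alpha/2$ is large, we have $k\ge(1-2\delta)\ell/\lambda$. Therefore

$$em/k\le4e\lambda/x\le x^{-1-\delta}.$$

Let $B$ consist of the words of length at most $m$ that end with their $k$-th one, together with the words of length $m$ that have fewer than $k$ ones. This is a code, and

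$$|B|=\sum_{j\le k}\binom mj\le(em/k)^k\le2^{(1+\delta)\lambda k}\le n.$$

By Lemma 4, for every outcome there is a $z$ such that all $m$ levels lie in $\Omega(z)$, or at least $k$ of them lie in $\Lambda(z)$. By (3),

$$1\le Np_0^{\,m}+N\binom mkp_1^{\,k}.\tag{4}$$

Since $(1-x)/x\ge2$ and $\alpha$ is large, we have $4\alpha x^\alpha\le x(1-x)^{\alpha-1}$. So $p_0\le(1-x)^{\alpha-1}$. The first term of (4) is then at most $2^{\alpha\ell}e^{-(\alpha-1)\ell}\le\frac12$.

For the second term, $\alpha<x^{-2}$ gives $p_1\le x^{\alpha-3}$. Hence

$$\binom mkp_1^{\,k}\le\Big(\frac{em}{k}\,p_1\Big)^k\le x^{(\alpha-5)k}\le n^{-(1-2\delta)(\alpha-5)}.$$

It follows that $N\ge\frac12n^{(1-2\delta)(\alpha-5)}\ge n^{(1-\varepsilon)\alpha-6}$. ∎

## 4 Consequences for the Parity Condition and Other Properties

Consider any sequence of parameters with $n\ge2$ and $0\le c<h\le n$. By Theorems 1 and 2, $F$ is polynomial in $n$ exactly when $\alpha$ is bounded. If $\alpha\to\infty$, then $F=n^{(1+o(1))\alpha}$. We now evaluate $\alpha$.

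**Corollary 1.** *Let $0\le c<h\le n$, and let $n\to\infty$.*

1. *If $0<\eta\le1$ and $h-c\le h^{1-\eta}$, then $F(n,h,c)\le n^{O(1/\eta)}$.*
2. *If $h=n^{\Omega(1)}$ and $h-c=h^{1-o(1)}$, then $F(n,h,c)$ is superpolynomial.*
3. *If $c=(\gamma+o(1))n$ with $0<\gamma<1$ fixed, then $F(n,n,c)=n^{(1+o(1))\log n/\log\log n}$.*
4. *If $c=n^{\gamma+o(1)}$ with $0\le\gamma<1$ fixed, then $F(n,n,c)=n^{(1+o(1))\log n/\log\beta}$, where $\beta>1$ solves $\beta=\beta^\gamma+1$.*

*Proof.* Let $\kappa=1/(1-q)=(h+2\ell)/(h-c+\ell)$. From (2) we get $x\le1-q\le\alpha x$, and so

$$\max(2,\kappa)\le1/x\le\alpha\kappa,\qquad\alpha=\frac{\log H}{\log(1/x)}.$$

1. Here $h-c+\ell\le2\ell H^{1-\eta}$, so $2\kappa\ge H^\eta$. Hence $1/x\ge\sqrt{2\kappa}\ge H^{\eta/2}$, and $\alpha\le2/\eta$.
2. Here $\log\kappa=o(\log H)$ and $H\to\infty$. Since $\alpha\log(\alpha\kappa)\ge\log H$, we get $\alpha\to\infty$.
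3. By item 2, $\alpha\to\infty$. Since $(1-x)^\alpha\to\gamma$, we have $x=\Theta(1/\alpha)$. Thus $\alpha\log\alpha=(1+o(1))\log n$.
4. Here $q=n^{\gamma-1+o(1)}$ and $H=n^{1-o(1)}$. So $n^{1/\alpha}$ tends to the root of $\beta^{\gamma-1}+\beta^{-1}=1$. ∎

For $\gamma=\frac12$, the number $\beta$ is the square of the golden ratio. This gives the constant in the second row of the table.

The bounds carry over to other properties, with $n$ changed by a factor polynomial in the parameters of the given automaton. An *$h$-flower* of a deterministic parity automaton is a reachable state that, for each $j\in\{0,\dots,2h\}$, lies on a closed path with largest color $j$. Flowers are the standard witnesses that colors cannot be removed exactly [17].

**Theorem 3.** *Let $\varphi$ be recognized by a deterministic parity automaton $\mathcal B$ of index $h$ with $k$ states, and let $0\le c<h$.*

1. *The property $\varphi$ has a deterministic $n$-approximator of index $c$ with at most $k\cdot F(kn,h,c)$ states.*
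2. *If $\mathcal B$ has an $h$-flower, then every deterministic $4k(h+1)n$-approximator of $\varphi$ of index $c$ has at least $F(n,h,c)$ states.*

*Proof.* For the first claim, feed the colors produced by $\mathcal B$ to a deterministic $kn$-approximator of $\mathit{Parity}_h$. The resulting language is contained in $\varphi$. If a system of size at most $n$ satisfies $\varphi$, then its product with $\mathcal B$, labeled by colors, has size at most $kn$ and satisfies $\mathit{Parity}_h$. So all traces of the system are accepted.

For the second claim, choose a word $u$ of length less than $k$ that leads to the flower. For each $j$, choose a word $w_j$ that labels a closed path there with largest color $j$. By shortening this path before and after a transition of color $j$, we may assume $|w_j|<2k$. Then $uw_{j_1}w_{j_2}\cdots\in\varphi$ if and only if $j_1j_2\cdots\in\mathit{Parity}_h$.

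Given an approximator $\mathcal A'$ of $\varphi$, define $\mathcal A$ on the same states. It starts in the state that $\mathcal A'$ reaches on $u$. On the letter $j$ it moves as $\mathcal A'$ does on $w_j$, and it outputs the largest color seen. Then $L(\mathcal A)\subseteq\mathit{Parity}_h$.

Take a system of size at most $n$ that satisfies $\mathit{Parity}_h$. Replace each edge with letter $j$ by a path labeled $w_j$, where paths with the same $j$ and the same target share their inner vertices. Add an initial path labeled $u$. The result satisfies $\varphi$ and has size at most $4k(h+1)n$. So $\mathcal A'$ accepts all its traces, and $\mathcal A$ accepts all traces of the original system. ∎

## 5 Discussion

The cost of simplifying an acceptance condition depends strongly on what the approximation must retain. For short lassos it is polynomial, however many colors are removed [10]. For small systems it is governed by $\alpha$. In the range $h=n^{\Omega(1)}$, $h\le n$, one can remove $h^{1-\Omega(1)}$ pairs of colors at polynomial cost, and no more. For $h=n$, stopping at three colors, or at $n^{o(1)}$ colors, has the same leading exponent as going all the way to safety. Neither Streett acceptance nor online nondeterminism improves the leading exponent.

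These are statements about the size of automata, and they do not depend on the complexity of solving parity games. A polynomial-time algorithm for that problem has recently been reported (see the account in [12]). It would not make the approximators any smaller.

Two questions remain open. First, our bounds contain an additive constant in the exponent, so they do not determine the degree of the polynomial when $\alpha$ is bounded. Second, Lemma 4 uses the closure of accepting loops under union. This fails for Rabin automata, and we do not know whether a Rabin condition with $c$ pairs allows smaller approximators.

## References

1. J. Bernet, D. Janin, I. Walukiewicz. Permissive strategies: from parity games to safety games. *RAIRO Theor. Inform. Appl.* 36(3), 2002.
2. R. Bloem, B. Jobstmann, N. Piterman, A. Pnueli, Y. Sa'ar. Synthesis of Reactive(1) designs. *J. Comput. Syst. Sci.* 78(3), 2012.
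3. M. Bojańczyk, W. Czerwiński. *An Automata Toolbox.* Lecture notes, 2018.
4. J. R. Büchi, L. H. Landweber. Solving sequential conditions by finite-state strategies. *Trans. Amer. Math. Soc.* 138, 1969.
5. C. S. Calude, S. Jain, B. Khoussainov, W. Li, F. Stephan. Deciding parity games in quasipolynomial time. *STOC*, 2017.
6. A. Casares, P. Ohlmann. Positional ω-regular languages. *LICS*, 2024.
7. T. Colcombet, N. Fijalkow. Parity games and universal graphs. arXiv:1810.05106, 2018.
8. W. Czerwiński, L. Daviaud, N. Fijalkow, M. Jurdziński, R. Lazić, P. Parys. Universal trees grow inside separating automata: quasi-polynomial lower bounds for parity games. *SODA*, 2019.
9. L. Daviaud, M. Jurdziński, K. S. Thejaswini. The Strahler number of a parity game. *ICALP*, 2020.
10. R. Dimitrova, B. Finkbeiner, H. Torfah. Approximate automata for omega-regular languages. *ATVA*, 2019. arXiv:2012.14590.
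11. B. Finkbeiner, S. Schewe. Bounded synthesis. *Int. J. Softw. Tools Technol. Transf.* 15, 2013.
12. S. Jha, P. Chalasani. Polynomially many queries suffice for black-box nested fixpoint evaluation. arXiv:2612.42286, 2026.
13. M. Jurdziński. Small progress measures for solving parity games. *STACS*, 2000.
14. M. Jurdziński, R. Lazić. Succinct progress measures for solving parity games. *LICS*, 2017.
15. K. Lehtinen. A modal μ perspective on solving parity games in quasi-polynomial time. *LICS*, 2018.
16. K. Lehtinen, U. Boker. Register games. *Log. Methods Comput. Sci.* 16(2), 2020.
17. D. Niwiński, I. Walukiewicz. Relating hierarchies of word and tree automata. *STACS*, 1998.
18. D. D. Sleator, R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.* 26(3), 1983.
19. B. P. Tunstall. *Synthesis of Noiseless Compression Codes.* PhD thesis, Georgia Institute of Technology, 1967.
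20. K. Wagner. On ω-regular sets. *Information and Control* 43(2), 1979.
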